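# Counting the classifiers: How large must an optimal randomized defense be?

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many classifiers does an optimal randomized defense need?* Pinot et al. (2020) showed that a mixture of two classifiers can beat a single one when the Adversary pays for its attacks. We determine where such improvements stop. If each attacked point costs λ, a mixture of ⌊log₂(1/λ)⌋ + 2 classifiers is exactly optimal among all randomized defenses, and one fewer suffices when 1/λ is an integer. Its weights depend only on λ. For every regular distribution and every small enough attack radius ε, no smaller mixture is optimal. The optimal mixture exceeds the Bayes risk by Θ(ε²), against Θ(ε) for the best deterministic classifier, and we compute both constants. If the classifiers must be signs of continuous functions, the required number becomes Θ(1/λ). If the price is instead proportional to the length of the perturbation, no finite mixture is optimal for a regular distribution, and the best mixture of k classifiers misses the optimum by Θ(2⁻ᵏ).

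## 1 Introduction

Pinot, Ettedgui, Rizk, Chevaleyre and Atif (2020) model adversarial examples in binary classification as a game between a Defender and a *regularized* Adversary. The Adversary moves each input by at most ε. It pays either λ per moved point (the mass penalty) or λ per unit of distance (the norm penalty). Their defense improves a classifier by mixing it with a second one, and they describe how to keep adding classifiers. Each addition means another model to train and store, so it is natural to ask when to stop.

**Q1:** Can a finite mixture be optimal among all randomized defenses?

**A1:** Under the mass penalty, always (Section 4). The size and the weights can be fixed without knowing the distribution, the dimension or ε.

**Q2:** How many classifiers are necessary, and what does each one buy?

**A2:** For every regular distribution and all small ε, the smallest size that reaches the optimal value is as follows (Section 5).

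| Classifiers in the mixture | 1/λ an integer | otherwise |
|---|---|---|
| arbitrary Borel classifiers | ⌊log₂(1/λ)⌋ + 1 | ⌊log₂(1/λ)⌋ + 2 |
| nested decision regions | 1/λ | 2⌊1/λ⌋ + 1 |
| signs of continuous functions | 1/λ | between ⌈1/λ⌉ and 2⌊1/λ⌋ + 1 |

To first order in ε, the best mixture of k arbitrary classifiers exceeds the Bayes risk by $(1-(2^k-1)\lambda)_+\,\varepsilon$ times the weighted perimeter of the Bayes classifier. Hence any positive price, however small, lets the Defender cancel the whole first-order effect of the attack.

**Q3:** Do the two penalties behave alike?

**A3:** No. Under the norm penalty, a regular distribution has no optimal finite mixture at any radius ε. Section 6 gives the exact order of convergence.

## 2 Related Work

**Randomized defenses.** Without a penalty, one binary classifier is already optimal among all randomized ones (Pydi and Jog, 2021; Awasthi et al., 2021; Gnecco Heredia et al., 2023). Our question therefore arises only in the regularized game. Meunier et al. (2021) prove that approximate mixed equilibria exist and optimize the weights of a given finite family. Dbouk and Shanbhag (2023) list the candidate optimal weights for two or three given classifiers. Both works treat the unpenalized game. We know of no earlier determination of the size of an optimal mixture when the classifiers are also optimized. The training procedure of Pinot et al. was broken by Dbouk and Shanbhag (2022); our results concern the game and do not depend on that procedure.

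**Optimal transport.** Transport duality for adversarial risk is due to Bhagoji et al. (2019) and Pydi and Jog. García Trillos et al. (2023a,b) treat general costs and the existence of optimal soft classifiers. Lemma 1 is a version of these results, and we claim no novelty for it.

**Rounding.** Thresholding at a random level is the standard way to derandomize the unpenalized problem (Bungert et al., 2023; Gnecco Heredia et al., 2023). We use a periodic family of thresholds, in the spirit of integrality proofs in discrete convex analysis (Murota, 2003).

**Small radii.** Bungert and Stinson (2024) identify a weighted perimeter as the first-order effect of an unpenalized attack. We find how the size of the mixture changes this term, and what remains once it vanishes. The limiting profile turns out to be the extremal law in Lévy's concentration–variance inequality (see Foley et al., 1990). Our lower bounds need a penalized stability version of that inequality, which we prove directly.

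**Strategic agents.** Braverman and Garg (2020) use slowly varying acceptance probabilities to make manipulation unprofitable. Our upper bound on the value uses the same idea. Dritsoula et al. (2017) obtain mixtures of threshold classifiers in a different game, where only one class is strategic.

## 3 The regularized game

### 3.1 Problem statement

**Notations.** Inputs lie in Euclidean $\mathbb R^d$ and labels in $\{-1,1\}$. The data distribution is described by the measures $\rho_y=\mathbb P(X\in\cdot\,,Y=y)$, and $\mathcal R^*$ is its Bayes risk. Fix $\varepsilon>0$ and $\lambda\in(0,1)$. Moving $x$ to $z$ costs $c(x,z)=+\infty$ if $\|x-z\|>\varepsilon$. Otherwise it costs

$$c(x,z)=\lambda\mathbf 1\{x\ne z\}\ \ \text{(mass penalty)},\qquad c(x,z)=\lambda\|x-z\|\ \ \text{(norm penalty)}.$$

**Score.** For a Borel function $e:\mathbb R^d\to[0,1]$, put $e^c(x)=\sup_z\,[e(z)-c(x,z)]$. This function is universally measurable and satisfies $e\le e^c\le1$. For a randomized classifier $h$, let $e_y(z)=\mathbb P(h(z)\neq y)$. As in Pinot et al., the Adversary knows the law of $h$ but not its realization, and optimizes point by point. The *score* of $h$ is

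$$\int e_{-1}^c\,d\rho_{-1}+\int e_1^c\,d\rho_1 .$$

If $h$ takes values in $\{-1,1\}$, its score depends only on $f(z)=\mathbb P(h(z)=1)$, and equals

$$\mathcal R(f)=\int f^c\,d\rho_{-1}+\int(1-f)^c\,d\rho_1 .$$

The *value* $V$ is the infimum of $\mathcal R(f)$ over all Borel $f:\mathbb R^d\to[0,1]$.

**Lemma 1.** *For either penalty, $V$ is attained. It also equals the infimum of $\mathcal R$ over continuous $f$. Moreover,*

$$V=\max_\pi\int W\,d\pi,\qquad W(x,x')=\Big(1-\min_z\,[c(x,z)+c(x',z)]\Big)_+,$$

*where $\pi$ ranges over nonnegative measures whose marginals are at most $\rho_{-1}$ and $\rho_1$.*

A randomized Adversary secures $V$ by sending each pair matched by $\pi$ with $W>0$ to a cheapest meeting point. Every minimizer of $\mathcal R$ is thus the Defender's part of a mixed Nash equilibrium.

### 3.2 Mixtures of bounded size

**Definition 1 (Mixtures).** A mixture of size $k$ draws one of $h_1,\dots,h_k$ with probabilities $q_1,\dots,q_k$ that do not depend on the input. It is *free* if the $h_i$ are arbitrary Borel maps to $\{-1,1\}$, and *nested* if in addition $h_1\ge\dots\ge h_k$.

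We treat both families together. Let $V_k$ be the infimum of the score over mixtures of size $k$ in the family, and put

$$M=2^k\ \ \text{(free)},\qquad M=k+1\ \ \text{(nested)}.$$

The function $f$ of such a mixture takes at most $M$ values. Conversely, every Borel $f$ with values in $\{0,\frac1{M-1},\dots,1\}$ comes from such a mixture. Use binary digits with weights $2^{i-1}/(M-1)$ in the free case, and level sets with equal weights in the nested case.

**Continuous scores.** Pinot et al. define their hypothesis class as $\mathcal H=\{\operatorname{sgn}\psi:\psi\text{ continuous}\}$, where a zero of $\psi$ counts as an error for both labels. Let $V_k^{\mathcal H}$ be the infimum of the score over mixtures of $k$ members of $\mathcal H$. Breaking ties cannot increase the score, so $V_k^{\mathcal H}$ is at least the free $V_k$, which is at least $V$.

## 4 Mass penalty: a fixed size suffices

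**Notations.** Put $n=\lfloor1/\lambda\rfloor$, $r=1-n\lambda\in[0,\lambda)$ and $\ell=\lfloor\log_2n\rfloor$. Let

$$S=\{i\lambda:0\le i\le n\}\cup\{r+i\lambda:0\le i\le n\},\qquad N=|S|-1,\qquad K=\lceil\log_2|S|\rceil .$$

Thus $(N,K)=(n,\ell+1)$ if $r=0$, and $(N,K)=(2n+1,\ell+2)$ otherwise. In the lists below, zero weights are deleted.

**Theorem 1 (Universal weights).** *Take the mass penalty, any distribution and any $\varepsilon>0$. Then $V$ is attained by a function $f$ with values in $S$. More precisely:*

*(a) $V$ is attained by a nested mixture of size $N$ with weights $r,\ \lambda-r,\ r,\ \dots,\ \lambda-r,\ r$.*

*(b) $V$ is attained by a free mixture of size $K$ with weights*
$$\lambda,\ 2\lambda,\ \dots,\ 2^{\ell-1}\lambda,\quad (n-2^\ell+1)\lambda,\quad r .$$

*(c) $V_N^{\mathcal H}=V$, with the weights of (a).*

**Remark.** Parts (a) and (b) use no geometry. Their proof applies to any Borel cost that vanishes on the diagonal and takes values in $\{0,\lambda,2\lambda,\dots\}\cup\{\infty\}$. This covers constraints in any norm, as well as a price per modified pixel.

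Smaller mixtures also have a distribution-free guarantee.

**Proposition 1 (Price of a small mixture).** *Take the mass penalty and suppose $(M-1)\lambda\le1$. For every distribution,*
$$V_k-V\le\lambda\big(1-(M-1)\lambda\big).$$
*If $1/\lambda$ is an even integer, some distribution gives equality.*

## 5 Mass penalty: every classifier counts

The sizes $N$ and $K$ are needed for all regular distributions once the radius is small.

**Definition 2 (Regular distribution).** A distribution is *regular* if the following conditions hold.

1. The measures $\rho_y$ have continuous densities $p_y$, and $g=p_1-p_{-1}$ is $C^1$.
2. The Bayes boundary $\Sigma=\{g=0\}$ is a nonempty $C^2$ hypersurface of positive reach, on which $\nabla g\ne0$ and $p_1>0$.
3. With $\xi=\nabla g/\|\nabla g\|$, the function $s\mapsto\sup_{|t|\le t_0}(p_1+p_{-1}+\|\nabla g\|)(s+t\xi(s))$ is integrable on $\Sigma$ for some $t_0>0$.

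Positive $C^2$ densities are regular whenever $\Sigma$ is nonempty and compact and $\nabla g\neq0$ on it. So are two Gaussians with distinct means and a common nonsingular covariance. Define

$$P=\int_\Sigma(p_1+p_{-1})\,ds,\qquad G=\int_\Sigma\|\nabla g\|\,ds,\qquad \kappa=\frac{n(n+1)\big(3-(2n+1)\lambda\big)}{24}.$$

Here $ds$ is surface measure, or counting measure if $d=1$. Let $\Delta$ be the smallest gap between two points of $S$.

**Theorem 2 (Exact size).** *Take the mass penalty and a regular distribution. Fix $\lambda$ and $k$, and let $\varepsilon\to0$. Then:*

*(i) $V=\mathcal R^*+\kappa G\,\varepsilon^2+o(\varepsilon^2)$.*

*(ii) $V_k=\mathcal R^*+\big(1-(M-1)\lambda\big)_+P\,\varepsilon+o(\varepsilon)$.*

*(iii) If $M\le N$, then $\liminf\,\varepsilon^{-2}(V_k-V)\ge G\Delta/32$.*

*(iv) If $k<1/\lambda$, then $\liminf\,\varepsilon^{-2}(V_k^{\mathcal H}-V)\ge G(1/k-\lambda)/32$.*

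Theorem 1 and parts (iii) and (iv) give the table in the introduction.

**Consequence 1** (*When two classifiers are enough*). Free mixtures of two classifiers are optimal for all distributions and radii if and only if $|S|\le4$, that is, $\lambda=1/3$ or $\lambda\ge1/2$. The weights can then be taken to be $\lambda$ and $1-\lambda$. The larger weight is the excluded lower endpoint of the interval in Theorem 2 of Pinot et al.

**Consequence 2** (*Continuous scores are exponentially more expensive*). The mixture in Theorem 1(b) works like a binary counter, so several classifiers switch on the same boundary. In $\mathcal H$ they would all be wrong on that boundary. Part (iv) shows that no other construction avoids the loss. At $\lambda=0.01$, the Defender needs exactly 7 arbitrary classifiers, or exactly 100 members of $\mathcal H$.

**Toy example.** Take two equally likely unit-variance Gaussians centered at $\pm1$ on the line, so that $P=G=(2\pi e)^{-1/2}$. Let $\lambda=0.3$. The best single classifier exceeds the Bayes risk by about $0.7P\varepsilon$, and the best free pair by about $0.1P\varepsilon$. Three classifiers with weights $0.1$, $0.3$ and $0.6$ reduce the excess to about $0.45P\varepsilon^2$. Further classifiers gain nothing, at any radius.

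## 6 Norm penalty: no size suffices

Under the norm penalty, arbitrarily short moves are arbitrarily cheap. Every jump of $f$ can then be exploited, which suggests that finitely many values are never enough.

**Theorem 3 (Exact rate).** *Take the norm penalty and any $\varepsilon>0$. Suppose that $\rho_{-1}$ has a density and that $V>\mathcal R^*$; both hold for every regular distribution. Then there is $c_0>0$, independent of $k$, such that*

$$\frac{c_0}{M}\le V_k-V\le\frac1{2(M-1)}\qquad\text{for all }k\ge1 .$$

*In particular, no finite mixture is optimal. The gap is $\Theta(2^{-k})$ for free mixtures and $\Theta(1/k)$ for nested ones.*

## 7 Discussion & Conclusion

For regular data and small radii, the size of an optimal mixture is set by the Adversary's price and does not depend on the data. A flat price gives an explicit finite size with explicit weights. A price proportional to distance gives no finite size.

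**What remains open.** In $\mathcal H$, the size is determined only within a factor of two when $1/\lambda$ is not an integer. The lower bounds of Theorem 2 hold below a radius that depends on $\lambda$ and on the distribution, and fewer classifiers may suffice above it. Our rounding uses the order of $[0,1]$, so it does not cover three or more labels.

**Restricted models.** All results concern the population game with classifiers of unlimited capacity. A fixed architecture may benefit from larger mixtures because its members cannot represent the required regions.

---

# Supplementary Material

## A Omitted proofs

### A.1 Proof of Lemma 1

**Attainment.** Let $(f_j)$ be a minimizing sequence. The pairs $(f_j^c,(1-f_j)^c)$ are bounded in $L^2(\rho_{-1})\times L^2(\rho_1)$. By weak compactness and Mazur's lemma, some convex combinations of their tails converge almost everywhere to a pair $(a,b)$ with $\int a\,d\rho_{-1}+\int b\,d\rho_1=V$.

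Let $f$ be the pointwise upper limit of the same combinations of the $f_j$. It is Borel. Wherever the first component converges, $f(z)-c(x,z)\le a(x)$ for every $z$. Wherever the second converges, $1-f(z)-c(x,z)\le b(x)$ for every $z$. Hence $\mathcal R(f)\le V$.

**Duality.** For every $f$ we have $f^c(x)+(1-f)^c(x')\ge W(x,x')$, and both terms on the left are nonnegative. Thus $\mathcal R(f)\ge\int W\,d\pi$ for every admissible $\pi$.

For the converse, add an isolated point $\partial$, and set $W=0$ when either argument is $\partial$. Complete each $\rho_y$ to a probability measure by putting the missing mass at $\partial$. The function $W$ is bounded and upper semicontinuous.

By Kantorovich duality (Villani, 2009, Theorem 5.10), the maximum of $\int W$ over couplings of the completed measures is attained. It equals the infimum of $\int\alpha+\int\beta$ over bounded continuous functions with $\alpha(x)+\beta(x')\ge W(x,x')$. An optimal coupling restricts to an admissible $\pi$ with the same objective.

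Given such $\alpha$ and $\beta$, put $\alpha'=\alpha+\beta(\partial)$ and $\beta'=\beta+\alpha(\partial)$. These functions are nonnegative, and $\alpha'(x)+\beta'(x')\ge W(x,x')$. Since the masses of $\rho_{-1}$ and $\rho_1$ sum to one, the dual objective equals $\int\alpha'd\rho_{-1}+\int\beta'd\rho_1$. Define

$$f(z)=\min\Big(1,\ \inf_x\,[\alpha'(x)+c(x,z)]\Big).$$

For both penalties $f$ is continuous, and $f^c\le\alpha'$. Also,

$$1-f(z)-c(x',z)\le\max\Big(0,\ \sup_x\,[W(x,x')-\alpha'(x)]\Big)\le\beta'(x').$$

So $\mathcal R(f)$ is at most the dual objective. This proves both remaining claims. ∎

### A.2 Proof of Theorem 1

The set $\tilde S=\lambda\mathbb Z\cup(1+\lambda\mathbb Z)$ is $\lambda$-periodic, and $\tilde S\cap[0,1]=S$. For $u\in(0,1)$, place a threshold at $s+u(s'-s)$ between each two consecutive points $s<s'$ of $\tilde S$. Round the points of $[s,s']$ below the threshold to $s$, and those above it to $s'$. Call the resulting map $T_u^+$ if thresholds are rounded up, and $T_u^-$ if they are rounded down.

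The maps $T_u=T_u^+$ and $T_u:a\mapsto1-T_u^-(1-a)$ are both nondecreasing, and both satisfy

$$T_u(a-\lambda)=T_u(a)-\lambda,\qquad\int_0^1T_u(a)\,du=a .$$

Every finite cost is a multiple of $\lambda$. Therefore, whenever $c(x,z)<\infty$,

$$T_u(e(z))-c(x,z)=T_u\big(e(z)-c(x,z)\big)\le T_u(e^c(x)).$$

That is, $(T_u\circ e)^c\le T_u\circ e^c$.

Given $f$, let $t_1<\dots<t_N$ be the thresholds in $[0,1]$. Mix the classifiers $\operatorname{sgn}(f-t_j)$, each weighted by the length of the gap containing $t_j$. These are the weights of (a). This mixture has $e_{-1}=T_u^+\circ f$ and $e_1=1-T_u^-\circ f$, so its score is at most

$$\int T_u^+(f^c)\,d\rho_{-1}+\int\Big[1-T_u^-\big(1-(1-f)^c\big)\Big]d\rho_1 .$$

The average of this bound over $u$ is $\mathcal R(f)$. Hence some $u$ gives a score of at most $\mathcal R(f)$.

Applying this to continuous $f$ and using Lemma 1 proves (c). Applying it to a minimizer and breaking ties toward $1$ proves (a), with the optimal function $T_u^+\circ f$ taking values in $S$.

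For (b), the subset sums of $1,2,\dots,2^{\ell-1}$ are $0,\dots,2^\ell-1$. Adjoining the integer $n-2^\ell+1\in[1,2^\ell]$ gives all of $0,\dots,n$. So the weights in (b) sum to one, and every $s\in S$ is the total weight of some index set $I(s)$. For an optimal $S$-valued $f$, set $h_i(x)=1$ exactly when $i\in I(f(x))$. ∎

### A.3 Proof of Proposition 1

The following inequality is also used in Theorem 2.

**Lemma 2.** *If $u_0,\dots,u_j$ take at most $M$ distinct values, then*
$$\sum_{i=1}^j(u_i-u_{i-1}-\lambda)_+\ge u_j-u_0-(M-1)\lambda .$$

*Proof.* The running maximum increases at most $M-1$ times, by a total of at least $u_j-u_0$. At each such index, $u_i-u_{i-1}$ is at least the increase. Keep only these terms of the sum. ∎

**Upper bound.** Put $m=M-1$ and $T_u(a)=\lfloor ma+u\rfloor/m$, with $u$ uniform on $[0,1)$. This rounding is nondecreasing and unbiased. Since $m\lambda\le1$, the increment $T_u(b+\lambda)-T_u(b)$ equals $1/m$ with probability $m\lambda$, and is zero otherwise. With $b=e^c(x)$,

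$$(T_u\circ e)^c(x)\le\max\big(T_u(b),\ T_u(b+\lambda)-\lambda\big).$$

The right side has mean $b+m\lambda(1/m-\lambda)=b+\lambda(1-m\lambda)$. The same holds for the map $a\mapsto1-T_u(1-a)$. Rounding a minimizer with a suitable $u$ gives the bound.

**Equality.** Let $n=1/\lambda$ be even, and work on the line. Put mass $\lambda$ with label $-1$ at each of $0,2\varepsilon,\dots,(n-2)\varepsilon$. Put mass $\lambda$ with label $1$ at each of $2\varepsilon,4\varepsilon,\dots,n\varepsilon$. The function $\lambda x/\varepsilon$, clipped to $[0,1]$, admits no profitable move. Hence $V\le\frac12-\lambda$.

Now let $f$ take at most $M$ values, and put $u_i=f(i\varepsilon)$. Allow negative points to move by $+\varepsilon$ and positive points by $-\varepsilon$. Each of the $n$ steps is available to exactly one atom. By Lemma 2,

$$\mathcal R(f)\ge\lambda\Big[\frac n2-1+u_0+(1-u_n)+\sum_{i=1}^n(u_i-u_{i-1}-\lambda)_+\Big]\ge\frac12-\lambda+\lambda(1-m\lambda).\qquad∎$$

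### A.4 Proof of Theorem 2

**Step 1: reduction to normal lines.** Consider any randomized classifier, possibly with ties. Put $f=e_{-1}$, so that $e_1\ge1-f$. Define the nonnegative gains

$$\Gamma_{-1}=e_{-1}^c-f,\qquad\Gamma_1=e_1^c-(1-f),\qquad\Gamma=\Gamma_{-1}+\Gamma_1 .$$

Since $\mathcal R^*=\int\min(p_1,p_{-1})$,

$$\text{score}-\mathcal R^*=\int\Big(|g|\,\big|f-\mathbf 1\{g>0\}\big|+p_{-1}\Gamma_{-1}+p_1\Gamma_1\Big)dx. \tag{1}$$

Because $\Sigma$ has positive reach, $(s,t)\mapsto s+t\xi(s)$ parametrizes a tube of fixed width around it. The curvatures of $\Sigma$ are bounded, so the Jacobian $J(s,t)$ tends to $1$ uniformly as $t\to0$. The signed distance $\sigma(x)=\operatorname{sgn}(g(x))\operatorname{dist}(x,\Sigma)$ is 1-Lipschitz on $\mathbb R^d$, and equals $t$ in the tube.

Choose $L>0$, possibly depending on $\varepsilon$, with $L\varepsilon\to0$. Evaluating at $s+t\xi(s)$, set

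$$\gamma_\varepsilon(s)=\inf_{0<|t|<L\varepsilon}\frac{|g|J}{|t|},\qquad\beta_\varepsilon(s)=\inf_{|t|<L\varepsilon}\min(p_1,p_{-1})\,J .$$

These functions do not depend on the classifier. They converge pointwise to $\|\nabla g(s)\|>0$ and $p_1(s)>0$ respectively.

For fixed $s$, write $u(\tau)$ and $\Gamma(\tau)$ for the values of $f$ and $\Gamma$ at $s+\varepsilon\tau\xi(s)$, and similarly for $e_y$ and $\Gamma_y$. Let $H(\tau)=\mathbf 1\{\tau>0\}$, and define the nonnegative quantities

$$I_s=\int_{-L}^L\tau\,\big(H(\tau)-u(\tau)\big)\,d\tau,\qquad A_s=\int_{-L}^L\Gamma(\tau)\,d\tau .$$

Restricting (1) to the tube gives

$$\text{score}-\mathcal R^*\ge\int_\Sigma\big(\varepsilon^2\gamma_\varepsilon I_s+\varepsilon\beta_\varepsilon A_s\big)\,ds. \tag{2}$$

A negative point at $\tau-1$ can move to $\tau$, and a positive point at $\tau$ can move to $\tau-1$. So for any points $\tau_0<\dots<\tau_j$ with unit spacing,

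$$\sum_{i=0}^j\Gamma(\tau_i)\ge2\sum_{i=1}^j\big(u(\tau_i)-u(\tau_{i-1})-\lambda\big)_+. \tag{3}$$

**Step 2: proof of (ii).** Let $f$ take at most $M$ values, and put $m=M-1$. Take $L=\lceil\varepsilon^{-2/3}\rceil$ and $\Lambda=L(L-1)/2$, so that $\varepsilon\Lambda\to\infty$.

For $\theta\in(0,1)$, consider the points $\theta+j$ with $-L\le j<L$. Let $a$ be the minimum of $u$ over those with $j<0$, and $b$ its maximum over those with $j\ge0$. The sum of $\tau(H-u)$ over all these points is at least $\Lambda(a+1-b)$. By (3) and Lemma 2, the sum of $\Gamma$ is at least $2(b-a-m\lambda)$. Integrating over $\theta$ gives

$$I_s/\Lambda+A_s/2\ge(1-m\lambda)_+ .$$

By (2),

$$V_k-\mathcal R^*\ge\varepsilon\,(1-m\lambda)_+\int_\Sigma\min(\varepsilon\Lambda\gamma_\varepsilon,\,2\beta_\varepsilon)\,ds .$$

By Fatou's lemma, the lower limit of the integral is at least $2\int_\Sigma p_1\,ds=P$.

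For the upper bound, let $f$ be $\lfloor\sigma/\varepsilon\rfloor/m$ clipped to $[0,1]$. This comes from a mixture of size $k$. Both gains are at most $(1/m-\lambda)_+$. The gain $\Gamma_{-1}$ vanishes outside $\{0\le\sigma<m\varepsilon\}$, and $\Gamma_1$ vanishes outside $\{\varepsilon\le\sigma<(m+1)\varepsilon\}$. By condition 3 and dominated convergence, they contribute at most $(1-m\lambda)_+P\varepsilon+o(\varepsilon)$ to (1). The first term of (1) is $O(\varepsilon^2)$. This proves (ii).

**Step 3: upper bound in (i).** Let $Z$ take the values $j/2$, for $-n\le j\le n$, with successive probabilities $r,\lambda-r,\dots,\lambda-r,r$. This is Lévy's extremal law. It combines centered uniform laws on $n+1$ and on $n$ points with unit spacing, so

$$\mathbb EZ^2=(n+1)r\,\frac{(n+1)^2-1}{12}+n(\lambda-r)\,\frac{n^2-1}{12}=2\kappa .$$

Its distribution function $F$ satisfies

$$F(\tau+1)-F(\tau)\le\lambda,\qquad\int\tau(H-F)\,d\tau=\tfrac12\mathbb EZ^2=\kappa .$$

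For $f=F(\sigma/\varepsilon)$, both gains therefore vanish. By dominated convergence, (1) equals $\kappa G\varepsilon^2+o(\varepsilon^2)$.

**Step 4: stability of the profile.** From now on $L=(n+1)/2$, so that $F=H$ outside $(-L,L)$. For $0<|\theta|<\frac12$ and $0\le i\le n$, put $\tau_i=\theta+i-n/2$. As $\theta$ varies, these points cover $(-L,L)$ once, up to a finite set. Counting atoms gives

$$F(\tau_i)=i\lambda\quad(\theta<0),\qquad F(\tau_i)=r+i\lambda\quad(\theta>0). \tag{4}$$

Put $a_i=u(\tau_i)-F(\tau_i)$ and

$$E(\theta)=\max_i|a_i|,\qquad B(\theta)=\sum_i\Gamma(\tau_i),\qquad\omega(\theta)=\min\big(|\theta|,\tfrac12-|\theta|\big).$$

We claim that, with $C=(n+1)^2/8+1/4$,

$$I_s+CA_s\ \ge\ \kappa+\int_{-1/2}^{1/2}\omega\,(E+B)\,d\theta. \tag{5}$$

Let $\delta_i=a_i-a_{i-1}=u(\tau_i)-u(\tau_{i-1})-\lambda$. By (3), $B\ge2\sum_i(\delta_i)_+$.

Suppose first that $\theta<0$, so that $a_0=u(\tau_0)\ge0$. The tail sums

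$$D_i=\sum_{j=i}^n\tau_j=(n+1-i)(\theta+i/2)$$

satisfy $-D_0\ge\omega$, and $\omega\le D_i\le(n+1)^2/8$ for $1\le i\le n$. Summation by parts and the identity $-\delta=|\delta|-2\delta_+$ give

$$
\begin{aligned}
-\sum_i\tau_ia_i&=-D_0a_0-\sum_{i\ge1}D_i\delta_i\\
&\ge\omega\Big(a_0+\sum_{i\geq1}|\delta_i|\Big)-\frac{(n+1)^2}8B\ \ge\ \omega E-\frac{(n+1)^2}8B .
\end{aligned}
$$

If $\theta>0$, replace $(\tau_i,a_i)$ by $(-\tau_{n-i},-a_{n-i})$. This changes the sign of $\theta$, reverses the order of the $\delta_i$, and preserves $\sum_i\tau_ia_i$. The new $a_0$ is $1-u(\tau_n)\ge0$, so the same bound holds.

Finally, $I_s-\kappa=-\int\sum_i\tau_ia_i\,d\theta$, $A_s=\int B\,d\theta$ and $\omega\le\frac14$. This proves (5).

Suppose that, throughout some family of classifiers, the integral in (5) is at least $\eta\ge0$ for almost every $s$. Then (2) gives, uniformly over the family,

$$\text{score}-\mathcal R^*\ \ge\ \varepsilon^2(\kappa+\eta)\int_\Sigma\min\Big(\gamma_\varepsilon,\frac{\beta_\varepsilon}{C\varepsilon}\Big)ds\ \ge\ \varepsilon^2(\kappa+\eta)\big(G-o(1)\big). \tag{6}$$

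The last step is Fatou's lemma. Taking $\eta=0$ completes the proof of (i). For the next two steps, note that $\omega$ has integral $1/16$ on each half of $(-\frac12,\frac12)$.

**Step 5: proof of (iii).** The $N+1$ open intervals of radius $\Delta/2$ around the points of $S$ are disjoint. If $f$ takes at most $N$ values, it misses one of these intervals. By (4), $E\ge\Delta/2$ for all $\theta<0$ or for all $\theta>0$. Apply (6) with $\eta=\Delta/32$, and subtract (i).

**Step 6: proof of (iv).** A mixture of $k$ members of $\mathcal H$ contains a classifier $\operatorname{sgn}\psi$ of weight $q\ge1/k>\lambda$. We show that, on every normal line,

$$B+2E\ge q-\lambda\quad\text{for all }\theta<0,\ \text{or for all }\theta>0. \tag{7}$$

If $\psi>0$ on all of $(-L,L)$, then $u\ge q$, so $a_0\ge q$ for $\theta<0$. If $\psi<0$ on all of it, then $u\le1-q$, so $a_n\le-q$ for $\theta>0$. In both cases (7) holds.

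Otherwise, by continuity, $\psi$ vanishes at some $\tau^*\in(-L,L)$. There $e_1+e_{-1}\ge1+q$, and so each of $e_1$ and $e_{-1}$ is at least $q$. Take $\theta<0$ if $\tau^*\le0$, and $\theta>0$ if $\tau^*>0$. Since $\tau_0<0<\tau_n$, one of three cases holds.

- **$\tau^*<\tau_0$ and $\theta<0$.** A negative point at $\tau_0$ can move to $\tau^*$, so $\Gamma_{-1}(\tau_0)\ge q-\lambda-a_0$.
- **$\tau^*>\tau_n$ and $\theta>0$.** A positive point at $\tau_n$ can move to $\tau^*$, so $\Gamma_1(\tau_n)\ge q-\lambda-|a_n|$.
- **$\tau_{i-1}\le\tau^*\le\tau_i$ for some $i$.** Both neighbors can move to $\tau^*$, so
$$\Gamma_{-1}(\tau_{i-1})+\Gamma_1(\tau_i)\ge q-2\lambda+u(\tau_i)-u(\tau_{i-1})=q-\lambda+\delta_i .$$

Each case implies (7). Hence $E+B\ge(1/k-\lambda)/2$ on one half of the range of $\theta$. Apply (6) with $\eta=(1/k-\lambda)/32$, and subtract (i). ∎

### A.5 Proof of Theorem 3

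**Regular distributions satisfy $V>\mathcal R^*$.** Identity (1) also holds for the norm penalty. If $V=\mathcal R^*$, a minimizer satisfies $f=\mathbf 1\{g>0\}$ almost everywhere on $\{g\ne0\}$, and $p_{-1}\Gamma_{-1}=0$ almost everywhere.

Take a ball centered on $\Sigma$, of diameter less than $\min(\varepsilon,1/\lambda)$, on which $p_{-1}>0$. It contains a point where $f=1$ and a set of positive measure where $f=0$. On that set $\Gamma_{-1}>0$, a contradiction.

**Upper bound.** Round a minimizer to the nearest multiple of $1/(M-1)$. This changes $f^c$ and $(1-f)^c$ by at most $1/(2(M-1))$.

**Lower bound.** Fix an optimal $\pi$ from Lemma 1, restricted to $\{W>0\}$. Write $b=\|x-x'\|$. Then, $\pi$-almost everywhere, $b\le2\varepsilon$ and $W=1-\lambda b$. The diagonal contributes at most the mass of $\rho_1\wedge\rho_{-1}$, which is $\mathcal R^*$. Since $V>\mathcal R^*$, we have $\pi(b>0)>0$.

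Let $f$ take at most $M$ values $v_i$. Put $U_i=\{f=v_i\}$ and $d_i(x)=\operatorname{dist}(x,U_i)$. Then

$$\mathcal R(f)-V\ge\int\zeta\,d\pi,\qquad\zeta(x,x')=f^c(x)+(1-f)^c(x')-W(x,x')\ge0 .$$

Take $t\in[\max(0,b-\varepsilon),\min(b,\varepsilon)]$. Let $z$ be the point of the segment $[x,x']$ at distance $t$ from $x$, and let $U_i$ be the level set containing $z$. Then $d_i(x)\le t\le\varepsilon$, and

$$f^c(x)\ge v_i-\lambda d_i(x),\qquad(1-f)^c(x')\ge1-v_i-\lambda(b-t).$$

For the first inequality, use $z$ itself if $d_i(x)=t$, and nearly closest points of $U_i$ otherwise. Thus, for each such $t$, there is an index $i$ with

$$d_i(x)\le t\quad\text{and}\quad\zeta(x,x')\ge\lambda\big(t-d_i(x)\big). \tag{8}$$

*Case 1: $\pi(0<b<2\varepsilon)>0$.* The allowed values of $t$ form a closed interval of length $\min(b,2\varepsilon-b)$. It contains a point at distance at least $\min(b,2\varepsilon-b)/(2M)$ from all the numbers $d_i(x)$. By (8),

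$$\mathcal R(f)-V\ge\frac{\lambda}{2M}\int\min(b,2\varepsilon-b)\,d\pi .$$

The integral is positive and does not depend on $f$ or $M$.

*Case 2: $\pi(b=2\varepsilon)>0$.* The first marginal of this part of $\pi$ is nonzero and at most $\rho_{-1}$. So it has a density, which is at least some $a>0$ on a bounded Borel set $Q$ of positive volume.

For a set $U$, write $U^t=\{x:\operatorname{dist}(x,U)\le t\}$. Kneser's inequality (1951) gives, for bounded $U$ and $0<t\le t'$,

$$\operatorname{vol}(U^{t'})\le(t'/t)^d\operatorname{vol}(U^t).$$

Apply it to $U=U_i\cap Q^{2\varepsilon}$. For $x\in Q$ with $d_i(x)\le\varepsilon$, we have $\operatorname{dist}(x,U)=d_i(x)$. Hence, for $0<\eta<\varepsilon$,

$$\operatorname{vol}\{x\in Q:\varepsilon-\eta<d_i(x)\le\varepsilon\}\le\Big(1-(1-\eta/\varepsilon)^d\Big)\operatorname{vol}(U^\varepsilon)\le\frac{d\,\eta}{\varepsilon}\operatorname{vol}(Q^{3\varepsilon}).$$

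Choose

$$\eta=\frac{\varepsilon\operatorname{vol}(Q)}{2dM\operatorname{vol}(Q^{3\varepsilon})}.$$

There are at most $M$ of these exceptional sets, and together they cover at most half the volume of $Q$. For $x$ in the rest of $Q$ and $b=2\varepsilon$, inequality (8) with $t=\varepsilon$ gives $\zeta\ge\lambda\eta$. Therefore

$$\mathcal R(f)-V\ge\tfrac12\,a\lambda\eta\operatorname{vol}(Q),$$

which again has the form $c_0/M$, with $c_0>0$ independent of $f$ and $M$. ∎
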